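# How Many Fixed Moments Reduce Model Projection to Information Projection?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model projection is an information projection in which the entire input marginal is held fixed. We ask how many moments of that marginal, chosen before the marginal is known, must be held fixed instead to recover a fraction $\rho$ of the optimal value. We treat KL-divergence, binary labels, and statistical parity with tolerance $\alpha$ among $d$ equally likely groups, with log-odds and group likelihood ratios bounded by 2. When $d$, $1/\alpha$ and $\rho/\alpha$ exceed an absolute constant, the answer is $\binom{d+K}{d}^{\Theta(1)}$, where $K=\lceil\alpha^{-1}\log\frac1{1-\rho}\rceil$. The lower bound allows arbitrary bounded test functions. At $\alpha=1/d$, recovering half of the value takes $2^{\Theta(d)}$ moments, although model projection has a dual with $O(d)$ variables. For fixed $\alpha$ and $d\to\infty$, we also show that polynomial moments of the group probabilities, taken within bins of the label score, attain the optimal additive gap for all budgets strictly between consecutive powers of $d$.**

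## I. Introduction

Information projection finds the distribution in a convex set that is closest to a reference in KL-divergence [2]. Alghamdi, Asoodeh, Wang, Calmon, Wei and Ramamurthy [1] developed its conditional counterpart, *model projection*, and used it to make probabilistic classifiers fair. They observe that model projection is an information projection onto joint distributions with a prescribed input marginal. Because prescribing a marginal takes infinitely many linear constraints, they suggest that the classical theory for finitely many constraints does not apply [1, Sec. II-C].

That observation leaves a question open. The solution of the projection problem has only finitely many parameters. A short list of well-chosen moments might therefore determine it, exactly or approximately, without determining the marginal.

We determine the length of the shortest such list, up to a constant in the exponent, in the setting of Section II-A and for large $d$ and $1/\alpha$. The list may depend on the base model and on the fairness constraints, but it is fixed before the input distribution is given. Recovering half of the optimal value takes

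- $d^{\Theta(1/\alpha)}$ moments when $d\ge\alpha^{-2}$,
- $2^{\Theta(d)}$ moments when $\alpha=1/d$,
- $\alpha^{-\Theta(d)}$ moments when $\alpha\le d^{-2}$.

The dual problem of [1] has $4d$ variables here. It can thus be exponentially smaller than any moment relaxation of comparable accuracy. When the number of groups tends to infinity, we also identify optimal test functions: polynomials in the group probabilities, multiplied by step functions of the label score.

The question has an application in fair machine learning. Data can be debiased by reweighting [5] or by entropy maximization under finitely many constraints [6], [7]. With too few constraints on the input marginal, we show that the classifier read off the projected distribution can remain unfair on the original population. The same example defeats every method that sees the population only through those moments.

The related works [3], [4] give algorithms and finite-sample guarantees for the conditional problem. We know of no earlier bounds on its moment relaxations, but several of our tools have precedents. Lebanon and Lafferty [8] showed that pointwise normalization is what separates logistic regression from boosting. Huggins, Adams and Broderick [9] used polynomials as approximate sufficient statistics, as our upper bound does. Our lower bound builds on dual polynomials [10], [11] and Sherstov's pattern matrix method [12]. The closest exponential lower bounds concern uniform approximation of majority functions [13] and nonadaptive statistical queries answered up to a tolerance [14]. Theorem 2 is in the spirit of the optimality of the Sherali–Adams hierarchy among linear programs [15].

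Those lower bounds do not directly give ours. Here the moments are exact, and the optimal tilt has bounded mean absolute value even though its range can be of order $1/\alpha$. A hard example must therefore be concentrated near a hyperplane.

Proofs are in the Appendix.

**Notation.** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. We write $A\asymp B$ for $cB\le A\le CB$. A signed measure $\nu$ has variation measure $|\nu|$, of total mass $\|\nu\|$. The KL-divergence between $\pm1$-valued variables with means $h$ and $y$ is $\mathrm{kl}(h,y)$. We set $\Gamma(v)\triangleq\log\cosh v$.

## II. Moment Relaxation Formulation

### A. Model Projection

Let $Y\in\{\pm1\}$, and let $S$ be uniform on $d\ge2$ groups. The projection depends on an input only through its label and group probabilities, so we take these as the input:

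$$\mathcal X\triangleq\Big\{x=(z,\mathbf a): |z|\le1,\ \mathbf a\in[-1,1]^d,\ \textstyle\sum_s a_s=0\Big\},$$

$$y(x)\triangleq\mathbb E[Y\mid X=x]=\tanh z,\qquad \Pr(S=s\mid X=x)=\frac{1+a_s}{d}.\tag{1}$$

A *population* is a probability measure $P$ on $\mathcal X$ with $\mathbb E_P[\mathbf a]=\mathbf 0$, which says that the groups are equally likely. A classifier is a measurable $h:\mathcal X\to[-1,1]$, giving the conditional mean of the prediction $\widehat Y$.

The statistical parity criterion of [1] requires $|\Pr(\widehat Y=j\mid S=s)-\Pr(\widehat Y=j)|\le\alpha\Pr(\widehat Y=j)$ for all $j$ and $s$. Equivalently,

$$\|\mathbb E_P[\mathbf a h]\|_\infty\le\alpha\,(1-|\mathbb E_P h|).\tag{2}$$

The *disparity* of $h$ under $P$ is the least $\alpha\ge0$ satisfying (2). Its *cost* is $\mathbb E_P[\mathrm{kl}(h,y)]$. For a given $\alpha\in(0,1)$, the model projection $h^{\rm opt}$ minimizes the cost subject to (2). We denote the minimum by $V(P)$.

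### B. Moment Relaxation: Problem Setup

**Definition 1.** Let $\Psi$ be a linear space of bounded Borel functions on $\mathcal X$. For populations $P,Q$, write $Q\sim_\Psi P$ if $\mathbb E_Q\psi=\mathbb E_P\psi$ for all $\psi\in\Psi$. The *moment relaxation* of model projection has value

$$V_\Psi(P)\triangleq\inf_{Q\sim_\Psi P}\big\{D_{\sf kl}(Q\|P)+V(Q)\big\}.\tag{3}$$

For $\rho\in(0,1)$, let $m^*(d,\alpha,\rho)$ be the least dimension of a space $\Psi$ such that $V_\Psi(P)\ge\rho V(P)$ for every population $P$.

By the chain rule, (3) is the information projection of $P_{X,Y}$ under the parity constraints, the group proportions, and the moments in $\Psi$. Taking $Q=P$ shows that $V_\Psi\le V$.

The constraint set is convex and closed in total variation. Hence the projection exists and satisfies the Pythagorean inequality [2, Thms. 2.1–2.2]. If $h^\Psi$ is its conditional mean of the label, that inequality gives

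$$\mathbb E_P[\mathrm{kl}(h^{\rm opt},h^\Psi)]\le V(P)-V_\Psi(P).$$

Approximating the value therefore also approximates the classifier.

### C. Connection between the Two Dual Problems

A *certificate* is a pair $(u,\beta)$ with

$$u(x)=\langle\boldsymbol\lambda,\mathbf a\rangle+\tau,\qquad \alpha\|\boldsymbol\lambda\|_1\le\beta,\qquad|\tau|\le\beta.$$

In particular, $\|u\|_\infty\le2\beta/\alpha$. Define

$$\gamma_u(x)\triangleq\Gamma(z-u(x))-\Gamma(z),\qquad J_P(u,\beta)\triangleq-\beta-\mathbb E_P\gamma_u.$$

The identity in the next lemma is the duality of [1] in our coordinates.

**Lemma 1.** *For every population, $V(P)=\max_{(u,\beta)}J_P(u,\beta)\le1$. Every maximizer satisfies $\beta\le1$ and*

$$\beta+\mathbb E_P|u|\le C\sqrt{V(P)}.\tag{4}$$

For $\psi\in\Psi$, the Donsker–Varadhan inequality then yields

$$V_\Psi(P)\ge-\beta-\mathbb E_P\psi-\log\mathbb E_P e^{\gamma_u-\psi}.$$

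The choice $\psi=0$ puts the logarithm outside the expectation over $X$, and $\psi=\gamma_u$ puts it inside. These are the two forms contrasted in [1, Remark 2]. Moment relaxations interpolate between them.

## III. Moment Relaxation Theory

Our main result determines the number of moments.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $\alpha\le c$ and $C\alpha\le\rho<1$, and put $K=\lceil\alpha^{-1}\log\frac1{1-\rho}\rceil$. Then*

$$\binom{d+K}{d}^{c}\le m^*(d,\alpha,\rho)\le\binom{d+K}{d}^{C}.\tag{5}$$

*The upper bound holds for all $d\ge2$ and $0<\alpha\le\rho<1$. The space attaining it has the stronger property that $V(Q)\ge\rho V(P)$ whenever $Q\sim_\Psi P$.*

**Remark 1.** Exact reduction fails already for two groups. For $d\ge2$ and $\alpha\le1/20$, Lemmas 5 and 6 below show that every finite-dimensional $\Psi$ has $V_\Psi(P)<V(P)$ for some $P$.

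**Remark 2.** It is essential that $\Psi$ be chosen before $P$. If $(u,\beta)$ is optimal for $P$, the single test function $\gamma_u$ gives $V_\Psi(P)=V(P)$. That choice presupposes the solution of the model projection problem.

When there are many groups, we can identify an optimal relaxation with no loss in constants. Define

$$\mathrm{gap}(\Psi)\triangleq\sup_P\{V(P)-V_\Psi(P)\}.$$

Let $\Pi_K$ be the space of polynomials of degree at most $K$ in $\mathbf a$ whose coefficients are bounded Borel functions of $z$. Put $\Delta_K(\alpha)\triangleq\sup_d\mathrm{gap}(\Pi_K)$.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and an integer $K\ge1$. Suppose that $m/d^K\to\infty$ and $m/d^{K+1}\to0$ as $d\to\infty$. Then*

$$\inf_{\dim\Psi\le m}\mathrm{gap}(\Psi)\longrightarrow\Delta_K(\alpha).\tag{6}$$

*The limit is attained by polynomials whose coefficients are step functions of $z$. For $\alpha\le1/4$,*

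$$ce^{-C\alpha K}\le\Delta_K(\alpha)\le Ce^{-c\alpha K}.$$

The limiting gap is thus a step function of $\log m/\log d$. Additional test functions, however they are designed, bring no gain until the budget reaches the next power of $d$.

## IV. Application to Fair Machine Learning

The following example shows what goes wrong when there are too few moments.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $d,K\ge C$ be integers, let $0<q\le c$, and suppose that $1+\dim\Psi\le\binom{d+K}{d}^c$. There are populations $Q\sim_\Psi P$ such that, for every $\alpha\in(0,1)$:*

*(a) $V(Q)\le2q$ and $V_\Psi(P)\le2q$.*

*(b) Every classifier whose cost is at most $c$ under $P$ or under $Q$ has disparity at least $cq/K$ under $P$. In particular, $V(P)\ge c$ if $\alpha<cq/K$.*

*(c) The classifier $h^\Psi$ obtained from $P$ has disparity at least $cq/K$ under $P$.*

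### A. Debiasing by Information Projection

Take $q$ to be a large constant multiple of $\alpha K$, with $\alpha K$ small. The relaxation reports that fairness costs $O(\alpha K)$, while every fair classifier pays a constant.

Now take $q=c$. The projected distribution satisfies statistical parity at whatever tolerance was requested. Its classifier nevertheless has disparity $\Omega(1/K)$ on the original population, and lowering $\alpha$ does not remove it.

**Remark 3.** The separation of values holds for every $f$-divergence satisfying Assumption I-(a) of [1]. The same example has relaxed value at most $C_fq$, and its model projection has value at least $c_f>0$ when $\alpha<cq/K$. See Appendix D.

### B. Correction from Aggregate Statistics

Suppose that a data holder releases the exact averages of a fixed list of functions, and an analyst builds a classifier from them by any rule. The populations in Theorem 3 receive the same classifier. By (b), that classifier either has disparity $\Omega(q/K)$ under $P$, or has constant cost under $Q$, where a cost of $2q$ suffices.

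Conversely, the last assertion of Theorem 1 shows that the number of statistics in (5) determines the cost of fairness within a factor $\rho$.

### C. Scope

The matching upper bounds are proved for KL-divergence in the bounded binary model (1). We have not optimized the constants, including the threshold on $d$. The lower bounds do not cover adaptively chosen statistics or methods that access individual samples, such as [3], [4].

## Appendix

We use the classical expansions

$$\Gamma(v)=\sum_{l\ge0}\log\Big(1+\frac{v^2}{\zeta_l^2}\Big),\qquad \tanh v=\sum_{l\ge0}\frac{2v}{v^2+\zeta_l^2},\qquad \zeta_l\triangleq\pi\big(l+\tfrac12\big).\tag{7}$$

We also use Pinsker's inequality $\mathrm{kl}(h,y)\ge(h-y)^2/2$ and the bounds

$$0.4\min(|v|,v^2)\le\Gamma(v)\le\min(|v|,v^2).$$

For real $K>0$, put

$$H(K)\triangleq K\log(1+d/K)+d\log(1+K/d).$$

This function is increasing and concave, with $H(0^+)=0$ and $H'(K)\le d/K$. In particular, changing $K$ by a constant factor changes $H(K)$ by at most that factor. For integer $K$, we have $H(K)/2\le\log\binom{d+K}{d}\le H(K)$.

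### A. Proof of Lemma 1

Pointwise minimization gives

$$J_P(u,\beta)=\min_h\mathbb E_P[\mathrm{kl}(h,y)+uh]-\beta,\tag{8}$$

with minimizer $h=\tanh(z-u)$. Condition (2) holds if and only if $\mathbb E_P[uh]\le\beta$ for every certificate. Hence $J_P\le V(P)$.

The classifier $h=0$ satisfies (2) and has cost at most $\Gamma(1)<1$. Thus $V(P)\le1$ and $J_P(u,\beta)\le1-\beta$. Since $J_P(0,0)=0$, a maximizer exists, and every maximizer has $\beta\le1$.

Fix a maximizer and let $h=\tanh(z-u)$. The certificates form a convex cone, and the derivative of $J_P$ in the direction of a certificate $(u',\beta')$ is $\mathbb E_P[u'h]-\beta'$. This derivative is nonpositive, and it vanishes in the direction $(u,\beta)$. Therefore $h$ satisfies (2) and $\mathbb E_P[uh]=\beta$. By (8), $J_P(u,\beta)=V(P)$.

For (4), note that $uh\le-|u|/2$ when $|u|\ge2$. Thus, everywhere,

$$uh+|u|/2\le3\min(1,|u|)\le3\cosh^2(2)\,|h-y|.$$

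Take expectations and apply the Cauchy–Schwarz and Pinsker inequalities. ∎

### B. Proof of the Upper Bound in Theorem 1

**Lemma 2.** *Let $R\ge2$, and let $K\ge2R$ be an integer. There is a polynomial $p$ of degree at most $K$ such that $e=\Gamma-p$ satisfies $|e'|,|e''|\le C\exp(-cK/R)$ on $[-R,R]$.*

*Proof.* Let $n\in\{K-1,K\}$ be even. Put $T(v)=T_n(v/2R)$, where $T_n$ is the Chebyshev polynomial, and define

$$p'(v)=\sum_{l\ge0}\frac{2v}{v^2+\zeta_l^2}\Big(1-\frac{T(v)}{T(i\zeta_l)}\Big).$$

Each summand is a real polynomial of degree at most $n-1$. Moreover,

$$|T(i\zeta)|=\cosh\big(n\operatorname{arsinh}(\zeta/2R)\big)\ge\tfrac12(1+\zeta/2R)^n.$$

Bounding the sum by its first term plus an integral gives

$$\Sigma\triangleq\sum_l|T(i\zeta_l)|^{-1}\le C\exp(-cn/R).$$

The series for $p'$ therefore converges to a polynomial of degree at most $n-1$.

On $[-R,R]$, we have $|T|\le1$ and $|T'|\le n/R$. Each function $2v/(v^2+\zeta_l^2)$ and its derivative are bounded by 1. By (7), $|e'|\le\Sigma$ and $|e''|\le(1+n/R)\Sigma$. ∎

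Let $\Psi_K$ be spanned by $\tanh z$, the functions $a_s\tanh z$, and the polynomials of total degree at most $K$ in $(z,\mathbf a)$. Its dimension is at most $\binom{d+K}{d}+d+1$.

**Lemma 3.** *Let $r\in[\alpha,1]$, and suppose that $\Lambda\triangleq\alpha K/r\ge C$. If $Q\sim_{\Psi_K}P$, then*

$$V(Q)\ge r(1-e^{-c\Lambda})V(P).$$

*Proof.* Write $V=V(P)$. Let $(u,\beta)$ be $r$ times an optimal certificate for $P$, and put $U=\|u\|_\infty$. Concavity and Lemma 1 give

$$J_P(u,\beta)\ge rV,\qquad \mathbb E_P|u|\le Cr\sqrt V,\qquad U\le Cr\sqrt V/\alpha.$$

With $R=U+2$, we have $K/R\ge c\Lambda$. For large $\Lambda$, Lemma 2 gives a polynomial $p$ with error bound $\varepsilon=C\exp(-cK/R)\le1/10$.

For a function $F$, write $B_F(z,u)=F(z-u)-F(z)+uF'(z)$. Then

$$|B_\Gamma(z,u)-B_p(z,u)|\le2\varepsilon\min(|u|,u^2)\le5\varepsilon\Gamma(u).$$

Since $B_\Gamma(0,u)=\Gamma(u)$, it follows that $\frac12\Gamma(u)\le B_p(0,u)\le\frac32\Gamma(u)$. The function

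$$\psi=-u\tanh z+B_p(z,u)+10\varepsilon B_p(0,u)$$

belongs to $\Psi_K$ and satisfies

$$0\le\psi-\gamma_u\le20\varepsilon\Gamma(u)\le20\varepsilon\min(1,U)|u|\le60\varepsilon U|u|/R.$$

Consequently,

$$V(Q)\ge-\beta-\mathbb E_Q\psi=-\beta-\mathbb E_P\psi\ge rV-\frac{C\varepsilon}{R}\cdot\frac{r^2V}{\alpha}.$$

Finally, $\varepsilon/R\le(C/K)e^{-c\Lambda}$. The last term is therefore at most $rV(C/\Lambda)e^{-c\Lambda}$. ∎

Now let $K$ be as in Theorem 1. Apply Lemma 3 with degree $AK$, for a large absolute integer $A$, and put $\ell=\log\frac1{1-\rho}\ge\rho$.

- If $\rho\le1/2$, take $r=2\rho$. Then $\Lambda\ge A/2$.
- If $\rho>1/2$, take $r=1$. Then $\Lambda\ge A\ell$.

In both cases $r(1-e^{-c\Lambda})\ge\rho$. The properties of $H$ give $\dim\Psi_{AK}\le\binom{d+K}{d}^C$. ∎

### C. Signed Measures That the Test Functions Miss

Put $k=\lfloor d/2\rfloor$. Identify $\mathbf b\in[-1,1]^k$ with $\mathbf a=(\mathbf b,-\mathbf b)$, appending a zero if $d$ is odd. Let $m=\dim\Psi$.

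A *probe* is a finite signed measure on the points $(0,\mathbf b)$ that is invariant under $\mathbf b\mapsto-\mathbf b$ and annihilates the constants and $\Psi$. Let $\Psi^+$ be spanned by 1 and the even parts of the functions $\mathbf b\mapsto\psi(0,\mathbf b)$, for $\psi\in\Psi$. Then $\dim\Psi^+\le m+1$. Symmetrizing any signed measure that annihilates $\Psi^+$ gives a probe.

**Lemma 4.** *There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Suppose that $d,K\ge C_1$, $\theta>0$, and*

$$\log(m+1)+K/\theta\le c_1H(K).$$

*Then there are a probe $\nu$ and a function $t=\langle\mathbf w,\mathbf b\rangle$, with $\|\mathbf w\|_1\le1$, such that*

$$\int(1+K|t|)\,d|\nu|\le1,\qquad \int\Gamma(\theta t)\,d\nu\ge c_1\frac\theta K e^{-C_1K/\theta}.\tag{9}$$

*Proof.* **Step 1: a localized dual polynomial.** Let $M\ge2$ and $\mathcal A=\{1,3\}\cup\{2,4,\dots,2M\}$. Define weights $\sigma_j$ by the partial fraction expansion

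$$\frac{-1}{v\prod_{i\in\mathcal A}(1+v/i^2)}=\sum_{j\in\mathcal A\cup\{0\}}\frac{\sigma_j}{v+j^2}.\tag{10}$$

Thus $\sigma_0=-1$, and $\sigma_j=\prod_{i\in\mathcal A\setminus\{j\}}(1-j^2/i^2)^{-1}$ for $j\in\mathcal A$. Expanding (10) at infinity gives

$$\sum_j\sigma_jj^{2l}=0,\qquad 0\le l\le M+1.\tag{11}$$

For $1\le l\le M$,

$$\prod_{i\le M,\ i\ne l}|1-l^2/i^2|=\frac{(M+l)!\,(M-l)!}{2\,M!^2}\ge\frac12,$$

so $|\sigma_{2l}|\le Cl^{-4}$. For $j\in\{1,3\}$, the sine product gives $\prod_{i\le M}|1-j^2/(4i^2)|\ge2/(\pi j)$, so $|\sigma_j|\le C$. Hence

$$\sum_j(1+j)|\sigma_j|\le C.\tag{12}$$

The product in (10) is at most $\sinh(\pi\sqrt v)/(\pi\sqrt v)\le e^{\pi\sqrt v}$. Integrating (10) and using $\sum_j\sigma_j=0$, we obtain for $\zeta>0$

$$\sum_j\sigma_j\log(1+j^2/\zeta^2)=\int_{\zeta^2}^\infty\frac{dv}{v\prod_{i\in\mathcal A}(1+v/i^2)}\ge e^{-2\pi\zeta}.$$

The last inequality follows by restricting the integral to $[\zeta^2,4\zeta^2]$. Summing over $\zeta=\zeta_l/\kappa$ gives, for every $\kappa>0$,

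$$\sum_j\sigma_j\Gamma(\kappa j)\ge\frac1{2\sinh(\pi^2/\kappa)}\ge\frac\kappa{2\pi^2}e^{-\pi^2/\kappa}.\tag{13}$$

Put $N=4M$. Define a signed measure $\sigma$ on $\{\pm1\}^N$ by spreading $\sigma_j$ uniformly over $\{\epsilon:|\sum_i\epsilon_i|=2j\}$. Its coefficients

$$\hat\sigma(I)=\sum_\epsilon\sigma(\epsilon)\prod_{i\in I}\epsilon_i$$

are bounded by $C$. Averaging a monomial over permutations and negation gives an even polynomial in $\sum_i\epsilon_i$ of no larger degree. Thus (11) implies that $\hat\sigma(I)=0$ for $|I|\le N/2$.

**Step 2: two ways to encode a sign.** A *block* with parameters $(n,B,\chi)$ consists of a probability measure $\mu$ on $[-1,1]^n$ and a random triple $(\mathbf w,\mu^+,\mu^-)$. Here $\|\mathbf w\|_1\le1$, and $\mu^\pm$ are probability measures on $[-1,1]^n$ under which $\langle\mathbf w,\mathbf b\rangle=\pm1/B$.

Write $\mu^{\rm e}=(\mu^++\mu^-)/2$ and $\mu^{\rm o}=(\mu^+-\mu^-)/2$. We require, for every bounded Borel $\psi$,

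$$\mathbb E\Big(\int\psi\,d\mu^{\rm e}\Big)^2\le3\|\psi\|_{L^2(\mu)}^2,\qquad \mathbb E\Big(\int\psi\,d\mu^{\rm o}\Big)^2\le\chi\|\psi\|_{L^2(\mu)}^2.\tag{14}$$

The *index block*, as in [12], has parameters $(n,1,1/n)$. Take $\mu$ uniform on $\{\pm1\}^n$. Choose a coordinate $i$ uniformly, let $\mathbf w$ be the $i$-th basis vector, and let $\mu^\pm$ be $\mu$ conditioned on $b_i=\pm1$. Then $\mu^{\rm e}=\mu$ and $\mu^{\rm o}=b_i\mu$, so Bessel's inequality gives (14).

The *line block* has parameters $(3,B,9\pi/B)$, for any $B\ge30$. Take $\mu$ uniform on $[-1,1]^2\times\{1\}$. Choose $\xi,\eta$ independently and uniformly in $[-1/3,1/3]$, and set $\mathbf w=(-\xi,1,-\eta)/2$. Let $\mu^\pm$ be the law of

$$(v,\ \xi v+\eta\pm2/B,\ 1),\qquad v\sim\mathrm{Unif}[-1,1].$$

The average of $\mu^{\rm e}$ is at most $3\mu$, so Jensen's inequality gives the first bound in (14).

The second bound is the usual smoothing estimate for the Radon transform. Regard $\psi$ as a function of two variables, extended by zero, and let $F(\xi,\eta)=\int\psi\,d\mu^{\rm o}$ for all real $\xi,\eta$. The unitary Fourier transform in the second variable gives

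$$\widehat F(\xi,\omega)=\frac i2\sin(2\omega/B)\int\widehat\psi(v,\omega)e^{i\omega\xi v}\,dv.$$

By Plancherel's identity in $\xi$ and the bound $\sin^2v\le|v|$,

$$\int|\widehat F(\xi,\omega)|^2d\xi\le\frac\pi B\int|\widehat\psi(v,\omega)|^2dv.$$

Integrating over $\omega$ gives $\iint F^2\le(4\pi/B)\|\psi\|_{L^2(\mu)}^2$. The pair $(\xi,\eta)$ has density $9/4$, which proves (14).

**Step 3: combining blocks.** Take $N$ independent copies of a block with $\chi\le1$ and $Nn\le k$, setting unused coordinates to zero. Define

$$\mathbf w=\frac1N(\mathbf w_1,\dots,\mathbf w_N),\qquad \nu_0=\sum_\epsilon\sigma(\epsilon)\bigotimes_{i=1}^N\mu_i^{\epsilon_i},\qquad K'=\frac{NB}2.$$

On the component indexed by $\epsilon$, we have $K't=\frac12\sum_i\epsilon_i$. By (12) and (13),

$$\int(1+K'|t|)\,d|\nu_0|\le C,\qquad \int\Gamma(\theta t)\,d\nu_0\ge\frac{\theta}{2\pi^2K'}e^{-\pi^2K'/\theta}.\tag{15}$$

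Expanding $\mu_i^{\epsilon_i}=\mu_i^{\rm e}+\epsilon_i\mu_i^{\rm o}$ gives

$$\nu_0=\sum_{|I|>N/2}\hat\sigma(I)\bigotimes_{i\in I}\mu_i^{\rm o}\otimes\bigotimes_{i\notin I}\mu_i^{\rm e}.$$

Apply (14) one block at a time, and use the triangle inequality over the at most $2^N$ terms. With $\bar\mu=\mu^{\otimes N}$, this yields

$$\mathbb E\Big(\int\psi\,d\nu_0\Big)^2\le C(48\chi)^{N/2}\|\psi\|_{L^2(\bar\mu)}^2.\tag{16}$$

Choose the parameters as follows.

- If $K\le k$, use index blocks with $N=4\lfloor K/800\rfloor$ and $n=\lfloor k/N\rfloor$. Then $48\chi\le K/(2k)$.
- If $K>k$, use line blocks with $N=4\lfloor k/12\rfloor$ and $B=3000K/k$. Then $48\chi\le k/(2K)$.

In both cases $K'\asymp K$. Also $(48\chi)^{N/2}\le e^{-cH(K)}$, because

$$H(K)\asymp\min(k,K)\log\frac{2\max(k,K)}{\min(k,K)}.$$

**Step 4: matching the moments exactly.** Choose a basis of $\Psi^+$ consisting of $L^2(\bar\mu)$-orthonormal functions $\psi_i$ and functions that vanish $\bar\mu$-almost everywhere. By (16), $\nu_0$ annihilates the latter almost surely. Hence there is a realization that annihilates them and for which

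$$g=\sum_i\Big(\int\psi_i\,d\nu_0\Big)\psi_i$$

satisfies $\|g\|_2^2\le C(m+1)e^{-cH(K)}$.

We have $\log K=o(H(K))$ as $\min(d,K)\to\infty$. For small $c_1$ and large $C_1$, the hypothesis therefore implies

$$\|g\|_1\le\|g\|_2\le\frac{e^{-\pi^2K'/\theta}}{4\pi^2K'}.$$

The measure $\nu_0-g\bar\mu$ annihilates $\Psi^+$. Since $|t|\le1$ and $\Gamma(\theta t)\le\theta$, it satisfies (15) with a larger $C$ and half the lower bound. Symmetrizing and dividing by an absolute constant gives (9). ∎

A second probe handles very high accuracy.

**Lemma 5.** *Let $d\ge2$, and let $L\ge1$ be an integer with $2m+3\le\binom{k+L}{k}$. There are a probe $\nu$ and a function $u=\langle\boldsymbol\lambda,\mathbf b\rangle$, with $\|\boldsymbol\lambda\|_1\le1$, such that*

$$\int(1+|u|)\,d|\nu|\le1,\qquad\int\Gamma(u)\,d\nu\ge e^{-CL}.$$

*Proof.* Let $\mu$ be uniform on $[-1,1]^k$. Consider the functions $\sqrt2\cos(\pi\langle\mathbf n,\mathbf b\rangle)$, for $\mathbf n\in\mathbb Z_{\ge0}^k$ with $1\le\|\mathbf n\|_1\le L$. They are orthonormal, and there are at least $2(m+1)$ of them. So one of them, $\varphi$, has an orthogonal projection $g$ onto $\Psi^+$ with $\|g\|_2^2\le1/2$.

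Then $\nu=\frac12(\varphi-g)\mu$ is a probe with $\|\nu\|\le1/2$ and $\int\varphi\,d\nu\ge1/4$. For the corresponding $\mathbf n$, put

$$t=\langle\mathbf n,\mathbf b\rangle/L,\qquad F(v)=\int\Gamma(vt)\,d\nu,\qquad\delta=\max_{[-1,1]}|F|.$$

The function $F$ is analytic and bounded by $C$ on $|v|\le3/2$. The two-constants theorem, applied to this disc slit along $[-1,1]$, gives $|F|\le C\delta^c$ on $|v|=1$.

By (7), the coefficient of $v^{2j}$ in $\Gamma$ has modulus at least $j^{-1}(2/\pi)^{2j}\ge9^{-j}$. Cauchy's estimate therefore gives $|\int t^{2j}d\nu|\le C\delta^c9^j$ for all $j\ge1$. Expanding the cosine, we obtain

$$\tfrac14\le\int\varphi\,d\nu\le C\delta^c\cosh(3\pi L).$$

Thus $\delta\ge e^{-CL}$. Take $u=vt$ at a maximizing $v$, and change the sign of $\nu$ if necessary. ∎

### D. Proof of Theorem 3

We first turn a probe into two populations. Let $\|\nu\|\le1$, $0<q\le1/8$ and $0<\delta\le1$. Let $x_0=(1,\mathbf b_0)$ be a point to be chosen, and put $p_0=1-2q\|\nu\|$. Define

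$$P=2q|\nu|+p_0\,\mathrm{Unif}\{x_0,-x_0\},\qquad Q=P+q\delta\nu.\tag{17}$$

Both measures are symmetric probability measures, so they are populations. They satisfy $Q\sim_\Psi P$. Bounding KL-divergence by chi-squared divergence gives

$$D_{\sf kl}(Q\|P)\le q\delta^2/2.\tag{18}$$

Let $P_0,Q_0$ be their restrictions to $\{z=0\}$. These do not depend on $\mathbf b_0$. Each has mass at most $2q$, and $Q_0\le3q|\nu|$.

Apply Lemma 4 with $\theta/K$ a large absolute constant. Since $0\le|v|-\Gamma(v)\le\log2$, we obtain

$$\int(1+K|t|)\,d|\nu|\le1,\qquad\int K|t|\,d\nu\ge c_2\triangleq c_1/2.$$

Use (17) with $\delta=1$. Put $y_0=\tanh1>3/4$ and $\kappa=1-c_2/6$, and choose

$$\mathbf b_0=\frac{\kappa}{p_0y_0}\int\mathbf b\,\operatorname{sign}(t)\,dQ_0.$$

This point lies in the cube because $\|\mathbf b_0\|_\infty\le32q/9<1$.

*(a)* Let $h^0=y$ at $\pm x_0$, and let $h^0=-\kappa\operatorname{sign}(t)$ on $\{z=0\}$. The choice of $\mathbf b_0$ gives $\mathbb E_Q[\mathbf a h^0]=\mathbf 0$. Hence $V(Q)\le2q\log2$. Adding (18) gives $V_\Psi(P)\le2q$.

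*(b)* Put $A=\kappa\int|t|\,dQ_0\le3q/K$. Then

$$\int|t|\,dP_0\le\int|t|\,dQ_0-\frac{c_2q}K\le A-\frac{c_2q}{2K}.$$

For any classifier $h$, let $\bar h=(h(x_0)-h(-x_0))/2$. Its disparity under $P$ is at least

$$\|\mathbb E_P[\mathbf a h]\|_\infty\ge\mathbb E_P[th]\ge\frac{A\bar h}{y_0}-\int|t|\,dP_0\ge\frac qK\Big(\frac{c_2}2-4|\bar h-y_0|\Big).\tag{19}$$

By Pinsker's inequality, the cost of $h$ under either population is at least $\frac38(\bar h-y_0)^2$. A sufficiently small constant cost thus forces $|\bar h-y_0|\le c_2/16$. Then (19) is at least $c_2q/(4K)$.

*(c)* By (a), the projected joint distribution is within KL-divergence $2q$ of $P_{X,Y}$. For small $q$, Pinsker's inequality shows that its input marginal gives mass at least $1/4$ to each of $\pm x_0$. The chain rule then gives $(\overline{h^\Psi}-y_0)^2\le8q$. Apply (19). ∎

To prove Remark 3, consider the joint distribution formed from $Q$ and $h^0$. Its likelihood ratio with respect to $P_{X,Y}$ equals 1 at $\pm x_0$. On the remaining set, of mass at most $2q$, the ratio lies in $[c_2/12,3]$. Its $f$-divergence is therefore at most $C_fq$. By (19), a classifier that is fair under $P$ must have $|\bar h-y_0|>c_2/16$. Strict convexity of $f$ then bounds its cost below by some $c_f>0$.

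### E. Proof of the Lower Bound in Theorem 1

**Lemma 6.** *Let $\alpha\le1/4$, and let $u=\langle\boldsymbol\lambda,\mathbf b\rangle$ with $\alpha\|\boldsymbol\lambda\|_1\le1/20$. Suppose that a probe satisfies $\int(1+|u|)\,d|\nu|\le1$ and $\delta\triangleq\int\Gamma(u)\,d\nu>0$. Then some population has*

$$V(P)-V_\Psi(P)\ge\delta^2/80.$$

*Proof.* Note that $\delta\le1$. Use (17) with $q=1/40$. We choose $\mathbf b_0$ so that $u$ is the optimal tilt for $Q$. Put

$$\mathbf g=\alpha\operatorname{sign}(\boldsymbol\lambda)+\int\mathbf b\tanh(u)\,dQ_0.$$

Then $\|\mathbf g\|_\infty\le0.3$ and $0\le\langle\boldsymbol\lambda,\mathbf g\rangle\le1/8$. Since $p_0\tanh(1/2)>0.4$, there is $v\in[0,1/2]$ with

$$p_0v\tanh(1-v)=\langle\boldsymbol\lambda,\mathbf g\rangle.$$

Set $\mathbf b_0=\mathbf g/(p_0\tanh(1-v))$. This point lies in the cube, and $u(x_0)=v$.

The classifier $h=\tanh(z-u)$ is odd, so $\mathbb E_Qh=0$. By construction, $\mathbb E_Q[\mathbf b h]=\alpha\operatorname{sign}(\boldsymbol\lambda)$. Thus $h$ satisfies (2) under $Q$, and $\mathbb E_Q[uh]=\beta\triangleq\alpha\|\boldsymbol\lambda\|_1$. By (8), $V(Q)=J_Q(u,\beta)$. Therefore

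$$V(P)\ge J_P(u,\beta)=V(Q)+q\delta^2.$$

Combine this with (3) and (18). ∎

Suppose now that $V_\Psi\ge\rho V$ for all populations, and put $\ell=\log\frac1{1-\rho}$. Since $V\le1$, we have $\mathrm{gap}(\Psi)\le e^{-\ell}$. We claim that

$$\log(m+1)\ge cH(\ell/\alpha).\tag{20}$$

Fix a large absolute constant $\ell_0$.

*Case 1: $\ell\le\ell_0$.* Here $\rho\asymp\ell$. Choose $q=c'\rho$ and $K=\lfloor c''\rho/\alpha\rfloor$, with $c'$ and then $c''$ sufficiently small. The assumption $\rho\ge C\alpha$ makes $K$ large enough for Theorem 3. If its dimension hypothesis held, parts (a) and (b) would give $V_\Psi(P)<\rho V(P)$. The hypothesis therefore fails, which proves (20).

*Case 2: $\ell>\ell_0$.* For a small constant $c'$, put

$$\theta=\frac1{20\alpha},\qquad\ell'=\min(c'\ell,d)\ge1,\qquad K=\theta\ell'.$$

By concavity, $H(K)\ge d\log(1+\theta\ell'/d)\ge\ell'\log(1+\theta)$. For small $\alpha$, it follows that $K\ge C_1$ and $K/\theta\le c_1H(K)/2$.

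If also $\log(m+1)\le c_1H(K)/2$, Lemmas 4 and 6 would give $\mathrm{gap}(\Psi)\ge e^{-C\ell'}>e^{-\ell}$. Hence

$$\log(m+1)\ge cH\big(\min(\ell,d)/\alpha\big).\tag{21}$$

This proves (20) when $\ell\le\ell_0d$.

When $\ell>\ell_0d$, apply Lemmas 5 and 6 with $L=\lfloor c'\ell\rfloor$. They force

$$2m+3>\binom{k+L}{k}\ge(1+L/k)^k,$$

so $\log(m+1)\ge cd\log(\ell/d)$. Since $H'(K)\le d/K$,

$$H(\ell/\alpha)\le H(d/\alpha)+d\log(\ell/d).$$

Together with (21), this proves (20).

Under the assumptions of Theorem 1, $H(\ell/\alpha)$ exceeds a large absolute constant. Thus (20) implies the lower bound in (5). ∎

### F. Proof of Theorem 2

*Upper bound.* Partition $[-1,1]$ into $n$ equal intervals. Let $\Psi\subset\Pi_K$ consist of the polynomials whose coefficients are constant on each interval. For fixed $n$ and large $d$, its dimension is at most $n\binom{d+K}{K}\le m$.

Let $P^\circ$ be the image of $P$ under rounding $z$ to the midpoint of its interval. If $Q\sim_\Psi P$, then $Q^\circ\sim_{\Pi_K}P^\circ$. Rounding does not increase KL-divergence. By Lemma 1, it changes $V$ by at most $2/n$, since $\gamma_u$ is 2-Lipschitz in $z$. Hence

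$$\mathrm{gap}(\Psi)\le\Delta_K(\alpha)+4/n.$$

Let $d$ and then $n$ tend to infinity.

*Lower bound.* Fix $\varepsilon>0$. Choose a number of groups $d_0$ and populations $Q\sim_{\Pi_K}P$ such that

$$V(P)-V(Q)-D_{\sf kl}(Q\|P)\ge\Delta_K(\alpha)-\varepsilon.$$

Fix $n$, put $N=nd_0$, and choose an injection $\iota:[d_0]\times[n]\to[k]$ uniformly at random. Given $(z,\mathbf a)$, keep $z$ and draw independent signs $b_1,\dots,b_k$. The sign $b_{\iota(s,i)}$ has mean $a_s$, and all other signs have mean zero. This channel maps $P,Q$ to populations $P',Q'$ with $d$ groups, and

$$D_{\sf kl}(Q'\|P')\le D_{\sf kl}(Q\|P),\qquad V(Q')\le V(Q),\qquad V(P')\ge V(P)-\frac1{\alpha\sqrt n}.\tag{22}$$

The first inequality is data processing. For the second, replace a fair classifier $h$ by $\mathbb E_Q[h\mid z,\mathbf b]$. This preserves (2) and, by convexity, does not increase the cost. For the third, take an optimal certificate for $P$ and replace each $a_s$ by $\frac1n\sum_i b_{\iota(s,i)}$. The mean absolute change in $u$ is at most $\|\boldsymbol\lambda\|_1/\sqrt n\le1/(\alpha\sqrt n)$, and $\Gamma$ is 1-Lipschitz.

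The populations $P$ and $Q$ have the same $z$-marginal. Let $\mu$ be its product with the uniform measure on $\{\pm1\}^k$. The density of $Q'-P'$ with respect to $\mu$ is

$$\varphi=\sum_{I\subset\operatorname{im}\iota}\varphi_I(z)\prod_{i\in I}b_i.$$

Each $\varphi_I$ is a difference of conditional moments of $\mathbf a$ of degree $|I|$. Thus $|\varphi_I|\le2$, and $\varphi_I=0$ almost everywhere when $|I|\le K$. A fixed set $I$ lies in $\operatorname{im}\iota$ with probability at most $(N/k)^{|I|}$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\mathbb E_\iota\langle\varphi,\psi\rangle_{L^2(\mu)}^2\le2^{N+2}(N/k)^{K+1}\|\psi\|_{L^2(\mu)}^2.$$

Given any $\Psi$ of dimension at most $m$, let $g$ be the orthogonal projection of $\varphi$ onto the span of $\Psi$, the constants, and the coordinates of $\mathbf a$. For some $\iota$,

$$\|g\|_2^2\le(m+d+1)\,2^{N+2}(N/k)^{K+1}=o(1),$$

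uniformly in $\Psi$. Define

$$\omega=\big(|g(z,\mathbf b)|+|g(z,-\mathbf b)|\big)\mu,\qquad P''=\frac{P'+\omega}{1+\|\omega\|},\qquad Q''=\frac{Q'+\omega-g\mu}{1+\|\omega\|}.$$

These are populations, and $Q''\sim_\Psi P''$. We have $\int g\,d\mu=0$ and $0\le\omega-g\mu\le2\omega$. Convexity therefore gives

$$D_{\sf kl}(Q''\|P'')\le D_{\sf kl}(Q'\|P')+\|\omega\|\log2.$$

By Lemma 1, any two populations satisfy $|V(P_1)-V(P_2)|\le(2/\alpha)\|P_1-P_2\|$. Since $\|\omega\|=o(1)$, (22) yields

$$\mathrm{gap}(\Psi)\ge\Delta_K(\alpha)-\varepsilon-\frac1{\alpha\sqrt n}-o(1).$$

Let $d\to\infty$, then $n\to\infty$ and $\varepsilon\to0$. This proves (6).

*The size of $\Delta_K$.* Since $\Psi_K\subset\Pi_K$, Lemma 3 with $r=1$ gives the upper estimate when $\alpha K\ge C$. Otherwise it follows from $V\le1$.

For the lower estimate, take

$$m=\lfloor d^{K+1/2}\rfloor,\qquad\theta=\frac1{20\alpha},\qquad K_1=\max\Big\{\theta,\ C_1,\ \frac{K+1}{c_1}\Big\}.$$

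As $d\to\infty$, $H(K_1)\sim K_1\log d$, so Lemma 4 applies with $K_1$ in place of $K$. Since $1\le K_1/\theta\le1+C\alpha K$, Lemma 6 gives $\mathrm{gap}(\Psi)\ge ce^{-C\alpha K}$ for every $\Psi$ of dimension at most $m$. Now apply (6). ∎
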